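\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{D_{\mathrm{KL}}}
\setlist[enumerate]{label=\textnormal{(\roman*)},leftmargin=2.2em}

\title{Pointwise Dimension and Attainable Risk in Gaussian Estimation:\\ A Multiscale Converse with Sharp Noise Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the risk functions attainable under squared loss in the Gaussian location model, up to constant factors in the risk and in the noise level. The parameter set may be any closed subset of Euclidean space or any compact subset of Hilbert space. The answer is the pointwise dimension $\dim_\mu(\theta,s)$ of a prior $\mu$ at scale $s$, which depends only on distances. For every estimator at noise level $\tau$ and every $\kappa<\sqrt2$, there is a prior such that the risk at \emph{each} $\theta$ is at least $c_\kappa\tau^2\dim_\mu(\theta,\kappa\tau)$. A known tempered-posterior argument gives the reverse bound for every prior when $\kappa>2$.

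We then prove a multiscale converse. For any attainable risk bound that is nondecreasing in $\tau$, one prior works at all points and all noise levels, with any $\kappa<1$ and an additive term of order $\tau^2$. This part needs only a quadratic bound on Kullback--Leibler divergences. None of the thresholds $1$, $\sqrt2$ and $2$ can be improved.

On compact sets, it follows that pointwise Fernique--Talagrand functionals are the areas under attainable nondecreasing risk curves, up to constants and a diameter term. We also obtain two-sided formulas for minimax risks and for Bayes risks of finitely supported priors. Finally, the Gaussian capacity of any finite constellation is at most its cutoff rate at twice the signal-to-noise ratio.
\end{abstract}

\section{Introduction and Main Results}

Many upper bounds in statistics are pointwise. One fixes a prior, and the bound at $\theta$ depends on the mass placed near $\theta$. Posterior contraction theorems have this form \citep{ggv}, as do localized information bounds \citep{zhanga} and pointwise generalization bounds \citep{lixu}. Lower bounds usually concern a worst case or an average. They leave open whether an estimator could have a risk function better than any that a prior explains.

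\citet{xu} raised this issue for Gaussian fields. That paper proves a multiscale pointwise envelope and, building on \citet{chen}, a one-scale Bayesian lower bound for a fixed estimator. The lower bound is obtained by running the estimator on ghost data. The two bounds are shown to match on a hub--cloud example, and the paper notes that a general notion of optimality for fixed estimators is lacking.

We show that pointwise complexity supplies such a notion. The order of the quantifiers is essential: the estimator is given first, and the prior is extracted from it. The resulting lower bound holds at every parameter and has the same form as the upper bound. One prior can also serve all noise levels. In both settings we find the exact factor by which the noise levels in the two bounds must differ.

\subsection{Main pointwise Gaussian theorem}

Let $(T,d)$ be a metric space whose closed balls are compact. A \emph{prior} is a nonzero locally finite Borel measure on $T$, normalized to have mass one when $T$ is compact. For $s>0$, put $k_s(\theta,t):=\exp\{-d(\theta,t)^2/(2s^2)\}$ and define
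\begin{equation}\label{eq:def}
\V_\mu(\theta,s):=\frac{\int d(\theta,t)^2k_s(\theta,t)\,\mu(dt)}{\int k_s(\theta,t)\,\mu(dt)},
\qquad
\dim_\mu(\theta,s):=\frac{\V_\mu(\theta,s)}{s^2}.
\end{equation}
Both are infinite if the numerator diverges. By Chebyshev's association inequality, $\V_\mu(\theta,s)$ is nondecreasing in $s$. For compact $T$,
\[
\dim_\mu(\theta,s)=\frac{\partial}{\partial\log s}\log\int k_s(\theta,t)\,\mu(dt).
\]
Thus the \emph{pointwise dimension} $\dim_\mu$ is the growth exponent of a smoothed ball mass. For Lebesgue measure on $\mathbb R^n$ it equals $n$.

In the \emph{Gaussian location model}, $T$ is a closed subset of $\mathbb R^n$ or a compact subset of a separable Hilbert space. One observes $Y=\theta+\tau Z$, where $Z$ is standard Gaussian (white noise in infinite dimension). A function $R:T\to[0,\infty)$ is \emph{attainable} in an experiment if some estimator satisfies
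\[
\E_\theta\, d(\widehat\theta,\theta)^2\le R(\theta)\qquad\text{for all }\theta\in T.
\]
Estimators may be randomized and may take values in a metric space containing $T$.

\begin{theorem}[Attainable risk and pointwise dimension]\label{thm:main}
Consider the Gaussian location model at noise level $\tau$.
\begin{enumerate}
\item Let $0<\kappa<\sqrt2$. If $R$ is attainable, there is a prior $\mu$ such that
\begin{equation}\label{eq:main}
\V_\mu(\theta,\kappa\tau)\le\frac{4}{2-\kappa^2}\,R(\theta)\qquad\text{for all }\theta\in T.
\end{equation}
\item Let $\kappa>2$. For every prior $\mu$ with $\V_\mu(\cdot,\kappa\tau)$ finite, the function
\[
\theta\longmapsto\frac{2(\kappa^2-2)}{\kappa^2-4}\,\V_\mu(\theta,\kappa\tau)
\]
is attainable.
\end{enumerate}
\end{theorem}

For example, every attainable $R$ dominates $\frac14\tau^2\dim_\mu(\cdot,\tau)$ for some $\mu$. There is no additive remainder, so the theorem also covers points where the risk is far below $\tau^2$.

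Part (i) is the new statement. Part (ii) is a case of the localized bounds for tempered posteriors of \citet{zhanga,zhangb}. We include its proof to record the constants.

\paragraph{Remark (a linear program).}
After clearing denominators, \eqref{eq:main} is linear in $\mu$. For finite $T$, attainability is therefore decided, up to the stated factors, by a linear program with $|T|$ variables whose coefficients involve only $R$, the scale and the pairwise distances.

\subsection{Main multiscale algorithmic lower bound}

The prior in Theorem~\ref{thm:main} depends on $\tau$, whereas a majorizing measure serves all scales. The next theorem removes this dependence. It applies to any experiments $\{P_{\theta,\tau}:\theta\in T\}$ satisfying
\begin{equation}\label{eq:kl}
\KL(P_{\theta,\tau}\|P_{t,\tau})\le\frac{d(\theta,t)^2}{2\tau^2}\qquad\text{for all }\theta,t\in T.
\end{equation}
The Gaussian location model satisfies \eqref{eq:kl} with equality. Below, $C$ denotes a universal constant that may change from line to line.

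\begin{theorem}[One prior for all scales]\label{thm:multi}
Let $0<\varepsilon\le1/2$, and let $\mathcal N\subset(0,\infty)$ be a set in which any two distinct elements differ by a factor of at least $1+\varepsilon$. For each $\tau\in\mathcal N$, suppose that \eqref{eq:kl} holds and that $R(\cdot,\tau)$ is attainable in $\{P_{\theta,\tau}\}$. Then there is one prior $\mu$ such that
\begin{equation}\label{eq:multi}
\V_\mu\bigl(\theta,(1-\varepsilon)\tau\bigr)\le C\bigl(\varepsilon^{-1}R(\theta,\tau)+\varepsilon^{-5}\tau^2\bigr)
\qquad\text{for all }\theta\in T,\ \tau\in\mathcal N.
\end{equation}
If $T$ and $\mathcal N$ are finite and the estimators $\widehat\theta_\tau$ take values in $T$, one may take for $\mu$ any stationary law of the Markov generator
\begin{equation}\label{eq:gen}
\mathcal Lf(t):=\sum_{\tau\in\mathcal N}\tau^{-1/2}\,
\E_{t,\tau}\Bigl[e^{-\varepsilon d(t,\widehat\theta_\tau)^2/(4\tau^2)}\bigl(f(\widehat\theta_\tau)-f(t)\bigr)\Bigr].
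\end{equation}
\end{theorem}

The process \eqref{eq:gen} simulates ghost data from its current state, proposes the resulting estimate as its next state, and rejects most long jumps. The bound does not depend on the number of noise levels. The term $\tau^2$ cannot be deleted. Indeed, on $T=\{0,1\}$ the constant estimators $0$ and $1$, used at two different levels, would force both $\mu=\delta_0$ and $\mu=\delta_1$.

In the Gaussian location model, call $R(\theta,\tau)$ an \emph{attainable profile} if it is nondecreasing in $\tau$ and attainable at every $\tau>0$. For compact $T$ of diameter $D$, write
\[
\Phi_\mu(\theta):=\int_0^D\sqrt{\log\frac1{\mu(B(\theta,r))}}\,dr
\]
for the full-radius pointwise Fernique--Talagrand functional.

\begin{corollary}[Risk curves and majorizing measures]\label{cor:area}
Consider the Gaussian location model.
\begin{enumerate}
\item For every attainable profile $R$ and every $0<\kappa<1$, there is a prior $\mu$ with
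\[
\dim_\mu(\theta,\kappa\tau)\le C_\kappa\Bigl(1+\frac{R(\theta,\tau)}{\tau^2}\Bigr)\qquad\text{for all }\theta\in T,\ \tau>0,
\]
where $C_\kappa$ depends only on $\kappa$.
\item If $T$ is compact, the prior obtained with $\kappa=1/2$ satisfies
\[
\Phi_\mu(\theta)\le C\Bigl(D+\int_0^D\frac{R(\theta,\tau)}{\tau^2}\,d\tau\Bigr)\qquad\text{for all }\theta\in T.
\]
Conversely, for every prior $\mu$ there is an attainable profile with $\int_0^\infty R(\theta,\tau)\tau^{-2}d\tau\le26\,\Phi_\mu(\theta)$ for all $\theta$.
\end{enumerate}
\end{corollary}

\paragraph{Remark (two classical special cases).}
For nearest-neighbor decoding on a finite set, the risk is nondecreasing in $\tau$ and its integral against $\tau^{-2}d\tau$ is twice the Gaussian width \citep[proof of Proposition~2.3]{zadik}. Part (ii) then gives the lower bound in the majorizing-measure theorem of \citet{talagrand}. For other estimators, it gives a prior to which the envelopes of \citet{xu} and \citet{hu} apply.

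Part (i) contains more than its integral does. Markov's inequality for the law proportional to $k_s(\theta,\cdot)\mu$ gives
\begin{equation}\label{eq:ratio}
\mu(B(\theta,u))\le2e^{u^2/(2s^2)}\,\mu\Bigl(B\bigl(\theta,\sqrt{2\V_\mu(\theta,s)}\bigr)\Bigr)\qquad\text{for all }u>0.
\end{equation}
For $T\subset\mathbb R^n$, the estimator $\widehat\theta=Y$ yields a prior with $\dim_\mu\le Cn$ everywhere. By \eqref{eq:ratio}, this prior is doubling. So the trivial estimator already recovers the theorem of \citet{vk} that compact subsets of $\mathbb R^n$ carry doubling measures.

\subsection{Separating examples and sharpness}

The three thresholds are optimal, even if one allows an arbitrary constant factor and an additive $\tau^2$. We make no claim at the thresholds themselves.

\begin{theorem}[Sharp noise constants]\label{thm:sharp}
Fix $K<\infty$. In the Gaussian location model, the following hold.
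\begin{enumerate}
\item If $\kappa>\sqrt2$, there are a finite $T$, a level $\tau$ and an attainable $R$ such that no prior satisfies $\V_\mu(\theta,\kappa\tau)\le K(R(\theta)+\tau^2)$ for all $\theta$.
\item If $\kappa>1$, there are a finite $T$ and an attainable profile $R$ such that no prior satisfies $\V_\mu(\theta,\kappa\tau)\le K(R(\theta,\tau)+\tau^2)$ for all $\theta$ and $\tau$.
\item If $0<\kappa<2$, there are a finite $T$, a level $\tau$ and a prior $\mu$ such that $K(\V_\mu(\cdot,\kappa\tau)+\tau^2)$ is not attainable.
\end{enumerate}
\end{theorem}

Pointwise dimension therefore determines attainable risk within a factor $\sqrt2$ in the noise level. The factor is $2$ if the prior may not depend on the noise level.

\subsection{Minimax, Bayes, and channel reformulations}

Let $\mathfrak R(T,\tau)$ be the minimax squared risk, and set $\mathfrak V(T,s):=\inf_\mu\sup_\theta\V_\mu(\theta,s)$. For a finitely supported probability measure $\pi$, let $\operatorname{mmse}(\pi,\tau)$ be its Bayes risk. Among pairs $(U,V)$ with both marginals equal to $\pi$, there is a unique law minimizing
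\begin{equation}\label{eq:eot}
\frac{\E\, d(U,V)^2}{2s^2}+I(U;V);
\end{equation}
see Lemma~\ref{lem:sinkhorn}. Write $\mathcal D_\pi(s)$ for $\E\,d(U,V)^2$ under this law. For finite $T$, the capacity and the cutoff rate are
\[
\mathsf C(T,\tau):=\max_{\Theta\in T}I(\Theta;\Theta+\tau Z),
\qquad
\mathsf R_0(T,\tau):=-\log\min_\mu\iint e^{-d(\theta,t)^2/(8\tau^2)}\mu(d\theta)\mu(dt),
\]
where the maximum is over $T$-valued random variables independent of $Z$.

\begin{corollary}[Global forms]\label{cor:global}
In the Gaussian location model, let $0<\kappa<\sqrt2$ and $\lambda>2$. Put $c_\kappa:=(2-\kappa^2)/4$ and $b_\lambda:=2(\lambda^2-2)/(\lambda^2-4)$.
\begin{enumerate}
\item $c_\kappa\mathfrak V(T,\kappa\tau)\le\mathfrak R(T,\tau)\le b_\lambda\mathfrak V(T,\lambda\tau)$. If $T$ is star-shaped, then
\[
\tfrac14\mathfrak V(T,\tau)\le\mathfrak R(T,\tau)\le24\,\mathfrak V(T,\tau).
\]
\item For finitely supported $\pi$, $\;c_\kappa\mathcal D_\pi(\kappa\tau)\le\operatorname{mmse}(\pi,\tau)\le b_\lambda\mathcal D_\pi(\lambda\tau)$.
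\item For finite $T$, $\;\mathsf C(T,\tau)\le\mathsf R_0(T,\tau/\sqrt2)$.
\end{enumerate}
\end{corollary}

Part (ii) applies in particular to nonuniform priors, for which the usual Fano bound can be vacuous \citep{xu}. Part (iii) complements the classical inequality $\mathsf R_0\le\mathsf C$ \citep{gallager}: for every finite constellation, the two rates are within a factor two in signal-to-noise ratio (3~dB). This is sharp. For two points at distance one and $\tau\to\infty$, one has $\mathsf C\sim1/(8\tau^2)$ and $\mathsf R_0\sim1/(16\tau^2)$.

\paragraph{Relationship to existing lower bounds.}
Local entropy describes worst-case risk \citep{lecam,birge,yb}, with matching bounds for bounded convex sets \citep{neykov}. With unspecified constants, Corollary~\ref{cor:global}(i) is close to that theory. \citet{zhangb} pairs prior-mass upper bounds with lower bounds averaged over a given prior. \citet{wv} relate Bayes risk to dimension as the noise vanishes. \citet{liu} and \citet{zadik} compare majorizing measures with rate--distortion functions and Bayes risks after integration over scales. Theorems~\ref{thm:main} and~\ref{thm:multi} take no supremum or average over the parameter, and no limit or integral over the noise.

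The pairwise-distance bounds on mutual information of \citet{kt} use the kernels $k_\tau$ and $k_{2\tau}$ in the Gaussian case. The same factor two appears in the lattice decoding bounds of \citet{cdlp}. The improvement to $k_{\sqrt2\tau}$ comes from Lemma~\ref{lem:info}, which appears to be new.

The chain that repeatedly applies one estimator to simulated data is the bootstrap chain, used for bias reduction by \citet{kz}. \citet{eaton} connected a related chain with admissibility. Here we run such chains at all noise levels together and use the stationary law as a prior.

\subsection{Organization}

Sections~\ref{sec:main} and~\ref{sec:multi} prove the fixed-noise and multiscale theorems. Section~\ref{sec:sharp} gives the separating examples, and Section~\ref{sec:global} derives the global forms. Section~\ref{sec:end} concludes. Appendix~\ref{app} treats density estimation and regression.

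\section{Proof of the Pointwise Gaussian Theorem}\label{sec:main}

We first reduce to finite sets. We then compare the Gaussian channel with an arbitrary self-coupling of its input, which bounds the Bayes risk of every prior from below. The minimax theorem turns these average bounds into a pointwise bound. Throughout the paper we use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\log\E_Qe^{g}\ge\E_Pg-\KL(P\|Q).
\end{equation}

\begin{lemma}[Finite reduction]\label{lem:compact}
Consider any family of constraints $\V_\mu(\theta_i,s_i)\le c_i$ with $c_i<\infty$. If every finite subfamily is satisfied by some prior, then one prior satisfies them all.
\end{lemma}

\begin{proof}
Write $k_i:=k_{s_i}(\theta_i,\cdot)$ and fix one index, called $0$. Represent $\mu$, up to scaling, by the probability measure $\nu\propto k_0\mu$. Constraint $0$ says that $\int d(\theta_0,\cdot)^2d\nu\le c_0$. It defines a weakly compact set, since closed balls are compact. Constraint $i$ is equivalent to $\int g_i\,d\nu\le0$, where
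\[
g_i:=\bigl(d(\theta_i,\cdot)^2-c_i\bigr)k_i/k_0.
\]
This function is continuous and nonnegative outside a compact set, hence bounded below. Each constraint is therefore weakly closed, and the finite intersection property applies.
\end{proof}

\begin{lemma}[Information and self-couplings]\label{lem:info}
Let $U,V$ be random vectors in $\mathbb R^n$ with the same finitely supported law $\pi$. Let $Z$ be an independent standard Gaussian vector. Then
\begin{equation}\label{eq:info}
I(U;U+\tau Z)\le\frac{\E\|U-V\|^2}{4\tau^2}+I(U;V).
\end{equation}
\end{lemma}

\begin{proof}
Scale so that $\tau=1$, and let $\mathcal I:=I(U;U+Z)$. Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $(U,V)$. For $0\le u\le1$, define
\[
\xi_u:=uV+B_u,\qquad
\bar V_u:=\E[V\mid U,(\xi_v)_{v\le u}],\qquad
W_u:=\xi_u-\int_0^u\bar V_v\,dv.
\]
We apply two classical filtering results conditionally on $U$. The innovation process $W$ is a standard Brownian motion \citep{fkk}; since this holds for each value of $U$, it is independent of $U$. The theorem of \citet{duncan} states that
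\[
H:=I(V;\xi\mid U)=\frac12\int_0^1\E\|V-\bar V_u\|^2du .
\]
Now $W_1=B_1+\int_0^1(V-\bar V_u)\,du$ and $\E\langle V-\bar V_u,V\rangle=\E\|V-\bar V_u\|^2$. Therefore
\begin{equation}\label{eq:range}
\E\langle W_1,V-U\rangle=2H.
\end{equation}

Set $Y:=U+W_1$. Then $(U,Y)$ has the law of $(U,U+Z)$. Let $\varphi$ be the standard Gaussian density and $q$ the density of $Y$, and put $g(v,y):=\log(\varphi(y-v)/q(y))$. We have $\E g(U,Y)=\mathcal I$, and $e^g$ has mean one under the product of the laws of $V$ and $Y$. By \eqref{eq:dv} and \eqref{eq:range},
\[
I(V;Y)\ge\E g(V,Y)=\mathcal I+2H-\tfrac12\E\|U-V\|^2.
\]
Since $Y$ is a function of $(U,\xi)$, we also have $I(V;Y)\le I(V;U,\xi)=I(U;V)+H$. Hence
\[
\mathcal I+H\le\tfrac12\E\|U-V\|^2+I(U;V).
\]
Finally, $V$ has law $\pi$, so $\mathcal I=I(V;\xi_1)\le I(U;V)+H$. Adding the last two inequalities proves \eqref{eq:info}.
\end{proof}

The next lemma is the symmetric case of matrix scaling \citep{sinkhorn}. For a probability measure $\mu$ on a finite set, let $J_{\mu,s}$ be the law on pairs proportional to $\mu(\theta)\mu(t)k_s(\theta,t)$.

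\begin{lemma}[Optimal self-coupling]\label{lem:sinkhorn}
If $\pi$ is the marginal of $J_{\mu,s}$, then $J_{\mu,s}$ is the unique minimizer of \eqref{eq:eot}, and $\mathcal D_\pi(s)=\int\V_\mu(\theta,s)\,\pi(d\theta)$. Every finitely supported $\pi$ arises from some $\mu$ in this way.
\end{lemma}

\begin{proof}
Let $c:=\iint k_s\,d\mu\,d\mu$. For any self-coupling $J$ of $\pi$, expanding the logarithm shows that the value of \eqref{eq:eot} is
\begin{equation}\label{eq:value}
\KL(J\|J_{\mu,s})-2\KL(\pi\|\mu)-\log c.
\end{equation}
This proves optimality and uniqueness. Conditioning on the first coordinate gives the formula for $\mathcal D_\pi(s)$.

Given $\pi$, maximize $2\sum_\theta\pi(\theta)\log\mu(\theta)-\log\iint k_s\,d\mu\,d\mu$ over probability measures on its support. The maximum is attained in the interior. The objective is invariant under scaling $\mu$, so its gradient vanishes there. This says exactly that $J_{\mu,s}$ has marginal $\pi$.
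\end{proof}

\begin{lemma}[Bayes risk bound]\label{lem:bayes}
For finitely supported $\pi$ and $0<\kappa<\sqrt2$,
\[
\mathcal D_\pi(\kappa\tau)\le\frac4{2-\kappa^2}\operatorname{mmse}(\pi,\tau).
\]
\end{lemma}

\begin{proof}
By sufficiency, we may work in the span of the support. Let $(U,V)$ minimize \eqref{eq:eot} with $s=\kappa\tau$. We compare it with the posterior coupling, also used by \citet{zadik}: draw $U'\sim\pi$, observe $U'+\tau Z$, and draw $V'$ from the posterior. Then $V'\sim\pi$ and $\E\|U'-V'\|^2=2\operatorname{mmse}(\pi,\tau)$. Data processing gives $I(U';V')\le I(U;U+\tau Z)$. By optimality and Lemma~\ref{lem:info},
\[
\frac{\mathcal D_\pi(\kappa\tau)}{2\kappa^2\tau^2}+I(U;V)
\le\frac{\operatorname{mmse}(\pi,\tau)}{\kappa^2\tau^2}+\frac{\mathcal D_\pi(\kappa\tau)}{4\tau^2}+I(U;V).
\]
The information terms are finite and cancel. Rearranging proves the claim.
\end{proof}

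\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:compact}, we may assume that $T$ is finite. Define the matrix
\[
A(\theta,t):=\Bigl(d(\theta,t)^2-\frac{4R(\theta)}{2-\kappa^2}\Bigr)k_{\kappa\tau}(\theta,t).
\]
Let $\nu$ be any probability vector, and let $\pi$ be the marginal of $J_{\nu,\kappa\tau}$. Then $\nu^\top A\nu$ is a positive multiple of
\[
\mathcal D_\pi(\kappa\tau)-\frac4{2-\kappa^2}\int R\,d\pi.
\]
Attainability gives $\int R\,d\pi\ge\operatorname{mmse}(\pi,\tau)$, so $\nu^\top A\nu\le0$ by Lemma~\ref{lem:bayes}. Von Neumann's minimax theorem yields
\[
\min_\mu\max_\nu\nu^\top A\mu=\max_\nu\min_\mu\nu^\top A\mu\le\max_\nu\nu^\top A\nu\le0.
\]
A minimizing $\mu$ has $(A\mu)(\theta)\le0$ for every $\theta$, which is \eqref{eq:main}.
\end{proof}

We prove the upper bound in a form that also serves Appendix~\ref{app}. The Gaussian model satisfies its hypotheses with $a=2$, which gives Theorem~\ref{thm:main}(ii).

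\begin{proposition}[Tempered posterior bound, after \citealp{zhanga}]\label{prop:upper}
Suppose an experiment has jointly measurable densities $p_\theta$, satisfies \eqref{eq:kl}, and for some $a\ge2$ satisfies $\int\sqrt{p_\theta p_t}\le k_{a\tau}(\theta,t)$ for all $\theta,t$. Let $\kappa>a$, and let $\V_\mu(\cdot,\kappa\tau)$ be finite. Then a draw $\widehat\theta$ from $\widehat\mu(dt)\propto\sqrt{p_t(Y)}\,\mu(dt)$ satisfies
\[
\E_\theta\,d(\widehat\theta,\theta)^2\le\frac{\kappa^2/2-1}{\kappa^2/a^2-1}\,\V_\mu(\theta,\kappa\tau)\qquad\text{for all }\theta.
\]
\end{proposition}

\begin{proof}
Scale so that $\tau=1$ and fix $\theta$. Write
\[
x:=d(\theta,t),\qquad\beta:=\frac1{2\kappa^2},\qquad\gamma:=\frac1{2a^2}-\beta,\qquad\ell_t:=\frac12\log\frac{p_t(Y)}{p_\theta(Y)}.
\]
The hypotheses give $\E_\theta e^{\ell_t}\le e^{-x^2/(2a^2)}$ and $\E_\theta\ell_t\ge-x^2/4$. In particular, $\E_\theta|\ell_t|\le2+x^2/4$. Let $\nu\propto e^{-\beta x^2}\mu$ be a probability measure. These bounds show that $\widehat\mu\propto e^{\ell_t+\beta x^2}\nu$ is almost surely well defined. Two applications of Jensen's inequality give
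\[
\gamma\int x^2d\widehat\mu\le\log\int e^{\gamma x^2}d\widehat\mu
\le\log\int e^{\ell_t+x^2/(2a^2)}d\nu-\int(\ell_t+\beta x^2)\,d\nu.
\]
The first term on the right has nonpositive expectation. Hence $\gamma\,\E_\theta d(\widehat\theta,\theta)^2\le(\frac14-\beta)\V_\mu(\theta,\kappa)$.
\end{proof}

\section{Proof of the Multiscale Algorithmic Lower Bound}\label{sec:multi}

We test stationarity against a Gaussian bump of width comparable to $\tau$. Ghost data at level $\tau$ move mass toward its center. The rates $\tau^{-1/2}$ control the other levels: coarser levels jump rarely, and finer levels have small total displacement per unit time.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By Lemma~\ref{lem:compact}, we may assume that $T$ and $\mathcal N$ are finite. Replacing each estimate by a nearest point of $T$ multiplies the risk by at most four. We may therefore also assume that the estimators take values in $T$. Let $\mu$ be a stationary law of \eqref{eq:gen}, so that $\int\mathcal Lf\,d\mu=0$ for every $f$.

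Fix $\theta\in T$ and $\tau\in\mathcal N$. Rescaling the metric and all noise levels multiplies $\mathcal L$ by a constant, so we may take $\tau=1$. Put
\[
\beta:=\frac1{2(1-\varepsilon)^2}\in\Bigl[\frac12+\varepsilon,\,2\Bigr],\qquad
f(t):=e^{-\beta d(\theta,t)^2},\qquad R:=R(\theta,1).
\]
Fix $t\in T$ and write $x:=d(\theta,t)$. Let $\mathcal L_\sigma$ denote the summand of \eqref{eq:gen} at level $\sigma$, and let $\delta_\sigma:=d(t,\widehat\theta_\sigma)$.

\paragraph{The matching level.}
We have $\delta_1^2\le2x^2+2d(\theta,\widehat\theta_1)^2$. Apply \eqref{eq:dv} with $P=P_{\theta,1}$ and $Q=P_{t,1}$, and use \eqref{eq:kl}. This gives
\begin{align*}
\E_{t,1}\bigl[e^{-\varepsilon\delta_1^2/4}f(\widehat\theta_1)\bigr]
&\ge\exp\Bigl\{-\frac{x^2}2-\frac\varepsilon2(x^2+R)-\beta R\Bigr\}\\
&\ge f(t)\exp\Bigl\{\frac\varepsilon2x^2-3R\Bigr\}.
\end{align*}
Since $e^u\ge1+u$ and $\E_{t,1}e^{-\varepsilon\delta_1^2/4}\le1$,
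\begin{equation}\label{eq:gain}
\mathcal L_1f(t)\ge f(t)\Bigl(\frac\varepsilon2x^2-3R\Bigr).
\end{equation}

\paragraph{Coarser levels.}
Positivity of $f$ gives $\mathcal L_\sigma f(t)\ge-\sigma^{-1/2}f(t)$. The levels are separated and $\sum_{j\ge1}(1+\varepsilon)^{-j/2}\le3/\varepsilon$, so
\begin{equation}\label{eq:coarse}
\sum_{\sigma>1}\mathcal L_\sigma f(t)\ge-\frac3\varepsilon f(t).
\end{equation}

\paragraph{Finer levels.}
The triangle inequality and $e^{-u}\ge1-u$ give
\[
f(\widehat\theta_\sigma)-f(t)\ge-\beta f(t)\bigl(2x\delta_\sigma+\delta_\sigma^2\bigr).
\]
For $\sigma<1$ and every $\delta\ge0$,
\[
(2x\delta+\delta^2)e^{-\varepsilon\delta^2/(4\sigma^2)}\le C\sigma\bigl(x\varepsilon^{-1/2}+\varepsilon^{-1}\bigr).
\]
Multiply by the rate $\sigma^{-1/2}$ and use $\sum_{\sigma<1}\sigma^{1/2}\le3/\varepsilon$. We obtain
\begin{equation}\label{eq:fine}
\sum_{\sigma<1}\mathcal L_\sigma f(t)\ge-Cf(t)\bigl(x\varepsilon^{-3/2}+\varepsilon^{-2}\bigr).
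\end{equation}

\paragraph{Stationarity.}
Add \eqref{eq:gain}--\eqref{eq:fine} and absorb the term linear in $x$ by Young's inequality:
\[
\mathcal Lf(t)\ge f(t)\Bigl(\frac\varepsilon4d(\theta,t)^2-3R-C\varepsilon^{-4}\Bigr).
\]
Integrate against $\mu$ and divide by $\int f\,d\mu$. Since $f=k_{1-\varepsilon}(\theta,\cdot)$, the result is
\[
\V_\mu(\theta,1-\varepsilon)\le12\varepsilon^{-1}R+C\varepsilon^{-5}.
\]
This proves \eqref{eq:multi}.
\end{proof}

To integrate over scales, we use a variant of a calculus lemma of \citet{liu}.

\begin{lemma}[Area under the dimension curve]\label{lem:area}
For compact $T$, every prior $\mu$ and every $\theta\in T$,
\[
\Phi_\mu(\theta)-2D\le\int_0^\infty\dim_\mu(\theta,s)\,ds\le3\Phi_\mu(\theta).
\]
\end{lemma}

\begin{proof}
Let $\psi(s):=-\log\int k_s(\theta,\cdot)\,d\mu=\int_s^\infty\dim_\mu(\theta,u)\,du/u$. By Tonelli's theorem, the integral in the statement equals $\int_0^\infty\psi$. Put
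\[
h(r):=-\log\mu(B(\theta,r)),\qquad\rho(s):=\inf\{r>0:h(r)\le r^2/s^2\}\le D.
\]
For $r>\rho(s)$, we have $\psi(s)\le h(r)+r^2/(2s^2)\le3r^2/(2s^2)$. For $r<\rho(s)$, we have $e^{-\psi(s)}\le e^{-h(r)}+e^{-r^2/(2s^2)}\le2e^{-r^2/(2s^2)}$. Thus
\[
\frac{\rho(s)^2}{2s^2}-\log2\le\psi(s)\le\frac{3\rho(s)^2}{2s^2}.
\]
Another application of Tonelli's theorem gives
\[
\int_0^\infty\frac{\rho(s)^2}{s^2}\,ds=\int_0^D2r\int_{r/\sqrt{h(r)}}^\infty\frac{ds}{s^2}\,dr=2\Phi_\mu(\theta).
\]
The upper bound follows. For the lower bound, integrate only over $(0,D)$ and use $\int_D^\infty\rho(s)^2s^{-2}ds\le D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:area}]
Apply Theorem~\ref{thm:multi} with $\varepsilon=(1-\kappa)/2$ and levels $\tau_j=(1+\varepsilon)^j$, $j\in\mathbb Z$. If $\tau_j\le\tau<\tau_{j+1}$, then $\kappa\tau\le(1-\varepsilon)\tau_j$. Monotonicity of $\V_\mu$ and $R$ proves (i).

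For the first claim in (ii), apply Lemma~\ref{lem:area}, using (i) for $s\le D/2$ and $\dim_\mu(\theta,s)\le D^2/s^2$ for $s>D/2$. For the converse, Theorem~\ref{thm:main}(ii) shows that $R(\theta,\tau):=3\V_\mu(\theta,\sqrt8\tau)$ is an attainable profile. Its area is $3\sqrt8\int_0^\infty\dim_\mu(\theta,s)\,ds\le26\,\Phi_\mu(\theta)$.
\end{proof}

\section{Proof of Separation and Sharpness}\label{sec:sharp}

Both lower thresholds are realized by one hub with an orthogonal cloud, a simplification of the example of \citet{xu}. The upper threshold is realized by a cube.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i) and (ii)]
Choose $A\ge1$ with $\kappa^2>1+A^{-2}$, taking $A=1$ in case (i). Then choose $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:choice}
\kappa^2(1-2\delta)^2>1+A^{-2}.
\end{equation}
Let $T=\{0,e_1,\dots,e_M\}\subset\mathbb R^M$ and $\tau_0:=(1-2\delta)/\sqrt{2\log M}$.

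For $\tau\le\tau_0$, output $e_i$ if $i$ is the only coordinate with $Y_i>1-\delta$, and output $0$ otherwise. At every parameter, the error probability is at most
\[
Me^{-(1-\delta)^2/(2\tau_0^2)}+e^{-\delta^2/(2\tau_0^2)}\le2M^{-c},
\]
where $c>0$ depends only on $\delta$. For large $M$, the risk is therefore at most $\tau_0^2$. For $\tau>\tau_0$, output $0$. Thus
\[
R(\theta,\tau):=\tau_0^2+\mathbf 1\{\theta\ne0,\ \tau>\tau_0\}
\]
is an attainable profile.

Suppose that $\mu$ satisfies the stated bound at $(0,A\tau_0)$ and at every $(e_i,\tau_0)$. For large $M$, the corresponding values of $\V_\mu$ are at most $1/2$. All nonzero distances in $T$ are at least one, so each of these tilted laws gives mass at least $1/2$ to its center. Hence $\mu\{0\}>0$ and
\[
\mu\{e_i\}\ge e^{-1/(2\kappa^2\tau_0^2)}\mu\{0\},\qquad
\mu\{0\}\ge e^{-1/(2\kappa^2A^2\tau_0^2)}\sum_{i=1}^M\mu\{e_i\}.
\]
Combining these inequalities gives
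\[
\log M\le\frac{1+A^{-2}}{2\kappa^2\tau_0^2}=\frac{1+A^{-2}}{\kappa^2(1-2\delta)^2}\log M,
\]
which contradicts \eqref{eq:choice}. When $A=1$, only the level $\tau_0$ was used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Let $\mu$ be uniform on $T=\{0,1\}^n$. The tilted law is a product measure, so $\V_\mu(\theta,\kappa\tau)\le ne^{-1/(2\kappa^2\tau^2)}$ for all $\theta$. Under this prior, any rule misclassifies a given coordinate with probability at least $p_\tau:=\mathbb P\{N(0,1)>1/(2\tau)\}$. Rounding coordinates shows that every estimator has average risk at least $np_\tau/4$.

As $\tau\to0$, $\log p_\tau\sim-1/(8\tau^2)$. Since $\kappa<2$, we can fix $\tau$ with $p_\tau>8Ke^{-1/(2\kappa^2\tau^2)}$. Then choose $n$ with $np_\tau>8K\tau^2$. The average risk of every estimator now exceeds the proposed bound.
\end{proof}

\section{Proof of the Minimax, Bayes, and Channel Reformulations}\label{sec:global}

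\begin{proof}[Proof of Corollary~\ref{cor:global}]
For the first claim in (i), apply Theorem~\ref{thm:main}(i) to constant functions $R$, and take a supremum over $\theta$ in Theorem~\ref{thm:main}(ii). If $T$ is star-shaped, translate its center to the origin. Then $T/\sqrt8\subseteq T$, and scaling gives
\[
\mathfrak R(T,\tau)=8\,\mathfrak R(T/\sqrt8,\tau/\sqrt8)\le8\,\mathfrak R(T,\tau/\sqrt8)\le24\,\mathfrak V(T,\tau).
\]
The lower bound is the case $\kappa=1$.

The lower bound in (ii) is Lemma~\ref{lem:bayes}. For the upper bound, use Lemma~\ref{lem:sinkhorn} to choose $\mu$ such that $J_{\mu,\lambda\tau}$ has marginal $\pi$. Then integrate Theorem~\ref{thm:main}(ii) against $\pi$.

For (iii), let $\Theta\sim\pi$ and choose $\mu$ such that $J_{\mu,\sqrt2\tau}$ has marginal $\pi$. Lemma~\ref{lem:info} and \eqref{eq:value} give
\[
I(\Theta;\Theta+\tau Z)\le-2\KL(\pi\|\mu)-\log\iint e^{-d(\theta,t)^2/(4\tau^2)}\mu(d\theta)\mu(dt)\le\mathsf R_0(T,\tau/\sqrt2).\qedhere
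\]
\end{proof}

\section{Conclusion}\label{sec:end}

For squared loss in the Gaussian location model, bounds in terms of local prior mass account for all attainable risk functions, up to constant factors in the risk and the noise. The unavoidable noise factor is $\sqrt2$ at a fixed level. It is $2$ when one prior must describe a whole nondecreasing risk profile, with an additive term of order $\tau^2$. In the finite case, that prior is the equilibrium of the estimators run on their own ghost data.

Two questions remain. We do not know whether the additive term can be removed for nondecreasing profiles at some smaller value of $\kappa$. Our upper and lower bounds also match only when the loss is comparable to the metric governing the likelihoods, so losses such as the supremum norm are not covered.

\appendix
\section{Density Estimation and Regression Application}\label{app}

Let $T$ be compact. Consider experiments $\{P_{\theta,n}\}$, $n\ge1$, with jointly measurable densities such that, for some $B\ge2$,
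\begin{equation}\label{eq:regular}
\KL(P_{\theta,n}\|P_{t,n})\le Bn\,d(\theta,t)^2,\qquad
\int\sqrt{p_{\theta,n}\,p_{t,n}}\le e^{-n\,d(\theta,t)^2/B}.
\end{equation}
These conditions hold for Gaussian white noise with $\tau=n^{-1/2}$. They hold for i.i.d.\ sampling from densities with uniformly bounded ratios, with $d$ the Hellinger distance. They also hold for random-design Gaussian regression over a uniformly bounded class, with $d$ the $L^2$ distance under the design.

\begin{corollary}[Attainable adaptive rates]
Assume \eqref{eq:regular}. Let $r_n(\theta)\ge1/n$ be finite and nonincreasing in $n$, with $r_n(\theta)\le L\,r_{2n}(\theta)$ for a constant $L$. The following are equivalent.
\begin{enumerate}
\item For some $K$, the function $Kr_n$ is attainable for every $n$.
\item For some $K'$ and one prior $\mu$, $\;\dim_\mu(\theta,n^{-1/2})\le K'n\,r_n(\theta)$ for all $\theta$ and $n$.
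\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:kl} holds with $\tau_n=(2Bn)^{-1/2}$, and Proposition~\ref{prop:upper} applies with $a=B$. For $n<4B$ both bounds are automatic, since $D^2\le4BD^2r_n(\theta)$. Let $n\ge4B$. Implied constants below do not depend on $n$ or $\theta$.

Assume (i). Apply Theorem~\ref{thm:multi} with $\varepsilon=1/4$ to the levels $\tau_m$, where $m$ runs over the powers of two. Take the largest such $m\le n/(4B)$. Then $n^{-1/2}\le\frac34\tau_m$ and $m\ge n/(8B)$, so
\[
\V_\mu(\theta,n^{-1/2})\lesssim r_m(\theta)\lesssim r_n(\theta).
\]

Assume (ii). Apply Proposition~\ref{prop:upper} with $\kappa=2B$, and let $m=\lfloor n/(2B)\rfloor$. Then $\kappa\tau_n\le m^{-1/2}$, so the risk is at most a constant times $\V_\mu(\theta,m^{-1/2})\lesssim r_m(\theta)\lesssim r_n(\theta)$.
\end{proof}

Condition (ii) involves only $(T,d)$. All experiments satisfying \eqref{eq:regular} on the same metric space therefore admit the same rates of this kind. By \eqref{eq:ratio}, a metric prior-mass ratio condition of the type used by \citet[Theorem~2.4]{ggv} is necessary for attaining such a rate, and one prior satisfies it at every parameter and sample size.

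\begin{thebibliography}{99}\small
\bibitem[Birg\'e(1983)]{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw.\ Gebiete} 65, 1983.
\bibitem[Chen et al.(2024)]{chen} F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. \emph{NeurIPS}, 2024.
\bibitem[Chung et al.(2013)]{cdlp} K.-M. Chung, D. Dadush, F.-H. Liu and C. Peikert. On the lattice smoothing parameter problem. \emph{IEEE Conference on Computational Complexity}, 2013.
\bibitem[Duncan(1970)]{duncan} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl.\ Math.} 19, 1970.
\bibitem[Eaton(1992)]{eaton} M. L. Eaton. A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann.\ Statist.} 20, 1992.
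\bibitem[Fujisaki et al.(1972)]{fkk} M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.} 9, 1972.
\bibitem[Gallager(1968)]{gallager} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[Ghosal et al.(2000)]{ggv} S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann.\ Statist.} 28, 2000.
\bibitem[Hu and Simchi-Levi(2026)]{hu} H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.
\bibitem[Kolchinsky and Tracey(2017)]{kt} A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy} 19, 2017.
\bibitem[Koltchinskii and Zhilova(2021)]{kz} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist.} 57, 2021.
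\bibitem[Le Cam(1973)]{lecam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann.\ Statist.} 1, 1973.
\bibitem[Li and Xu(2026)]{lixu} S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
\bibitem[Liu(2025)]{liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
\bibitem[Neykov(2023)]{neykov} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans.\ Inform.\ Theory} 69, 2023.
\bibitem[Sinkhorn(1964)]{sinkhorn} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann.\ Math.\ Statist.} 35, 1964.
\bibitem[Talagrand(1987)]{talagrand} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.
\bibitem[Vol'berg and Konyagin(1987)]{vk} A. L. Vol'berg and S. V. Konyagin. On measures with the doubling condition. \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} 51, 1987.
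\bibitem[Wu and Verd\'u(2011)]{wv} Y. Wu and S. Verd\'u. MMSE dimension. \emph{IEEE Trans.\ Inform.\ Theory} 57, 2011.
\bibitem[Xu(2026)]{xu} Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.
\bibitem[Yang and Barron(1999)]{yb} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann.\ Statist.} 27, 1999.
\bibitem[Zadik(2026)]{zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\bibitem[Zhang(2006a)]{zhanga} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann.\ Statist.} 34, 2006.
\bibitem[Zhang(2006b)]{zhangb} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans.\ Inform.\ Theory} 52, 2006.
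\end{thebibliography}

\end{document}
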